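\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}

\title{The Sample Complexity of $\ell_q$-analysis Minimization\\ on Every Connected Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Qian and Zhang state that $\ell_q$-analysis minimization with an $n\times d$ operator needs on the order of $qk\log(n/k)$ samples at analysis sparsity $k$. This can fail for redundant operators. We find what replaces it when the operator takes differences along the edges of a connected multigraph and the sampling matrix may be adapted to the graph. Let $w_1\le\dots\le w_d$ be the weights of a Gomory--Hu tree, and let $\Psi_q(s)$ be the maximum of $t(1+q\log(j/t))$ over integers $1\le t\le j\le d$ with $tw_j\le s$. For every $0<q\le1$, the least number of linear samples from which the global minimizer recovers all signals with at most $k$ jumps lies between $\Psi_q(k/2)$ and $\Psi_q(k)$, up to absolute constants. Two graphs with the same Gomory--Hu weights show that the factor two between $k/2$ and $k$ cannot be reduced. For stable recovery in the analysis domain with a fixed stability constant, every decoder needs order $\Psi_q(k)$ samples, and $\ell_q$-analysis minimization is stable with order $\Psi_q(5k)$. The main tool is a percolation inequality that refines Karger's cut counting bound by using all the Gomory--Hu weights.
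\end{abstract}

\section{Introduction}

In structured sparse learning, one observes $y\approx X\beta$ for a sampling matrix $X\in\R^{m\times d}$ and knows that $D\beta$ is sparse for an analysis operator $D\in\R^{n\times d}$. Zhang, Qian and Zhang \cite{ZQZ} study the estimator
\begin{equation}\label{lq}
\min_\beta\|D\beta\|_q^q\quad\text{s.t.}\quad\|y-X\beta\|_2\le\epsilon,\qquad 0<q\le1 .
\end{equation}
In several of their motivating examples, namely the fused lasso, its generalization to graphs, the edge lasso and total variation (TV) minimization, $D$ takes differences along the edges of a graph.

One of their arguments for taking $q<1$ concerns the number of samples. Theorem 4 of \cite{ZQZ} asserts, for every $D$, that stable recovery at sparsity $k$ forces $m\ge C_1qk\log(n/4k)$. Its proof treats all sparse vectors of $\R^n$ as elements of the range of $D$, and the statement is false for some redundant operators. If $D$ stacks $k$ copies of the identity $I_d$ with $d\ge5$, the asserted bound grows with $k$, although $X=I_d$ recovers everything. The true answer must depend on how many sparse vectors the range of $D$ contains.

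This paper finds the answer for graph operators. The contributions are as follows.
\begin{itemize}
\item For every connected multigraph and every $0<q\le1$, we bound the sample complexity of exact recovery from both sides by one explicit function $\Psi_q$, evaluated at $k/2$ and at $k$. The constants are absolute, so no logarithmic factor is lost. The factor two in the sparsity is optimal.
\item We prove corresponding bounds, at $k$ and $5k$, for stable recovery in the analysis domain. Here the lower bound holds for every decoder.
\item For $8n/d\le k\le n$, every connected graph needs order $\frac dn k(1+q\log(n/k))$ samples, and this suffices if the edge connectivity is at least $n/d$. On such graphs the rate for ordinary sparsity in $\R^n$ is divided by exactly the redundancy $n/d$.
\end{itemize}
Our sampling matrices depend on the graph, and the upper bounds concern global minimizers of \eqref{lq}. For $q=1$ this is a convex program. For $q<1$ we make no claim about running time.

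\subsection{Related Work}

For $D=I$ the sample complexity has order $k(1+q\log(n/k))$ when $k\ge2$. Chartrand and Staneva \cite{CS} proved the upper bound. Foucart, Pajor, Rauhut and Ullrich \cite{FPRU} proved the lower bound, by a volume argument in the quotient space that we reuse. Taking $X=\Gamma D$ with $\Gamma$ Gaussian transfers the upper bound to every injective $D$, but makes no use of redundancy. Lin and Li \cite{LL} obtained $q$-dependent bounds for unstructured Gaussian matrices in terms of the condition number of $D$.

Needell and Ward \cite{NW} proved near-optimal guarantees for TV minimization on grids. Cai and Xu \cite{CX} showed that on a path, uniform TV recovery from an unstructured Gaussian matrix needs at least order $\sqrt{kd}$ samples, so adapting $X$ to the graph matters. On general graphs, Jung et al.\ \cite{J} gave sufficient conditions for recovery from vertex samples. Xu and Fan \cite{XF} analyzed an $\ell_0$-based algorithm, whose sample size is optimal up to constants on one- and two-dimensional lattices. Giryes, Plan and Vershynin \cite{GPV} showed that the dimension of the cosparse subspaces alone does not govern robust recovery. We know of no earlier two-sided bound of our kind for all graphs, even for $q=1$.

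Our combinatorial tools descend from the reliability bound of Lomonosov and Polesskii \cite{LP} and from Karger's contraction method \cite{KS,K}. Those bounds use only the number of vertices and the minimum cut. Cong and Xu \cite{CoX} recently found sharp exponents for the number of near-minimum cuts. We need a bound that sees all scales of connectivity at once. The idea of splitting off vertices in order to count the traces of cuts is taken from Fung and Harvey \cite{FH}, who also sparsify graphs by sampling according to edge connectivity.

\section{Preliminaries}

Logarithms are natural, $0<q\le1$, and $k$ is a positive integer. For $x\in\R^n$, $\sigma_k(x)_q$ is the $\ell_q$ distance from $x$ to the $k$-sparse vectors. We often use that $\|\cdot\|_q^q$ is subadditive.

Let $G$ be a connected loopless multigraph on $V=\{0,1,\dots,d\}$ with $n$ arbitrarily oriented edges. Parallel edges are always counted separately. For $h\in\R^V$ and an edge $e=uv$, put $(Dh)_e=h_u-h_v$. We identify $\R^d$ with $\{h\in\R^V:h_0=0\}$, on which $D$ is injective. For example, the star with center $0$ gives $D=I$, and joining $0$ to every vertex of a graph gives the generalized fused lasso operator. The edges in the support of $Dh$ are the \emph{jumps} of $h$. For an edge set $T$, $D_Th$ is the restriction of $Dh$ to $T$.

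For $A\subseteq V$, let $\partial A$ be the set of edges with exactly one end in $A$. Let $\lambda(u,v)$ be the least $|\partial A|$ over sets separating $u$ from $v$, and write $\lambda(e)=\lambda(u,v)$ for $e=uv$. Two vertices lie in the same \emph{$s$-class} if no set with $|\partial A|\le s$ separates them. Let $\nu(s)+1$ be the number of $s$-classes. A signal with at most $s$ jumps is constant on each $s$-class, since each of its level sets has at most $s$ boundary edges.

The Gomory--Hu theorem \cite{GH} gives a weighted tree on $V$, computable by $d$ maximum flows, with two properties. First, $\lambda(u,v)$ is the least weight on the tree path from $u$ to $v$. Second, deleting a tree edge of weight $w$ splits $V$ into two sets with exactly $w$ edges of $G$ between them. Let $w_1\le\dots\le w_d$ be the weights. The $s$-classes are the components left after deleting the tree edges of weight at most $s$, so $\nu(s)=\#\{j:w_j\le s\}$.

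\begin{definition}
A pair of integers $(t,j)$ is \emph{$s$-admissible} if $1\le t\le j\le d$ and $tw_j\le s$. Put
\[
\Psi_q(s)=\max\Big\{t\Big(1+q\log\frac jt\Big):(t,j)\text{ is $s$-admissible}\Big\},
\]
and $\Psi_q(s)=0$ if there is no such pair.
\end{definition}

Thus $\Psi_q(s)$ is the cost of the hardest ordinary sparse problem, $t$ nonzeros among $j$, that fits into a budget of $s$ jumps. If $s\ge w_1$, the pair $(1,\nu(s))$ gives
\begin{equation}\label{lognu}
\Psi_q(s)\ge1+q\log\nu(s).
\end{equation}

\begin{definition}
The \emph{sample complexity} $m_q(G,k)$ is the least $m\ge0$ for which some $X\in\R^{m\times d}$ has the following property: every $\beta\in\R^d$ with at most $k$ jumps is the unique minimizer of \eqref{lq} for $y=X\beta$ and $\epsilon=0$.
\end{definition}

We record three standard facts.

\smallskip\noindent\textbf{(F1)} Let $A_j$ be the side of the $j$-th tree edge that avoids $0$. Then $|\partial A_j|=w_j$, and $\one_{A_j}$ changes across the $j$-th tree edge and no other. Hence these vectors are linearly independent, and distinct subfamilies of the $A_j$ have distinct symmetric differences.

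\smallskip\noindent\textbf{(F2)} For every $s$,
\[
\#\{e:\lambda(e)\le s\}\ge\frac12\sum_{j:\,w_j\le s}w_j .
\]
This is the charging argument of \cite{SV}. Root the tree at $0$. Each tree edge of weight $w_j\le s$ joins the top vertex of its own $s$-class $U$ to a parent outside $U$, so $|\partial U|\ge w_j$. An edge of $G$ between classes lies in two class boundaries.

\smallskip\noindent\textbf{(F3)} For every $h\in\R^V$ there are numbers $c_A\ge0$, indexed by the proper nonempty subsets of $V$, such that
\[
|h_u-h_v|^q=\sum_Ac_A|\one_A(u)-\one_A(v)|\qquad\text{for all }u,v .
\]
For $q=1$, integrate over the sets $\{h>x\}$. For $q<1$, use the preimages of intervals and the identity
\[
|a-b|^q=\frac{q(1-q)}2\int_0^\infty\!\!\int_\R|\one_{[x,x+l)}(a)-\one_{[x,x+l)}(b)|\,dx\;l^{q-2}\,dl ,
\]
whose inner integral equals $2\min(l,|a-b|)$. In particular,
\begin{equation}\label{osc}
\|Dh\|_q^q=\sum_Ac_A|\partial A|\ge\lambda(u,v)\,|h_u-h_v|^q\qquad(u\ne v).
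\end{equation}

\section{Main Results}

All proofs are in the appendix. We have not optimized constants. Throughout, $C$ is an absolute constant, and $C=10^{10}$ works.

\subsection{Sample Complexity in Noiseless Case}

\begin{theorem}\label{exact}
For every connected multigraph $G$, every $k\ge1$ and every $0<q\le1$,
\[
\frac1{91}\,\Psi_q(k/2)\le m_q(G,k)\le C\,\Psi_q(k).
\]
\end{theorem}

The next theorem shows that the Gomory--Hu weights cannot resolve the gap between $k/2$ and $k$.

\begin{theorem}\label{window}
Let $w$ be a positive even integer, $d\ge2$ and $w\le k<2w$. Let $G_1$ be the star with center $0$ and $d$ spokes of multiplicity $w$. Let $G_2$ be the cycle on $d+1$ vertices with edges of multiplicity $w/2$. Both graphs have $w_1=\dots=w_d=w$, so $\Psi_q(k/2)=0$ and $\Psi_q(k)=1+q\log d$. However,
\[
m_q(G_1,k)\le2\qquad\text{and}\qquad m_q(G_2,k)\ge\frac{q\log d}{\log3}.
\]
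\end{theorem}

Let $d\to\infty$. The star with $k=2w-1$ and $w$ large rules out a lower bound of order $\Psi_q(\alpha k)$ for any $\alpha>1/2$. The cycle with $k=w$ rules out an upper bound of order $1+\Psi_q(\alpha k)$ for any $\alpha<1$.

\begin{remark}
If the value at vertex $0$ is also unknown, as in ordinary TV minimization, the sample complexity is exactly $m_q(G,k)+1$. One extra sample reads $\beta_0$. Conversely, a successful matrix has $X\one_V\ne0$, and projecting out $X\one_V$ leaves a successful matrix for our setting with one row fewer.
\end{remark}

\subsection{Sample Complexity in Noisy Case}

For graph operators, the following result replaces Theorem 4 of \cite{ZQZ} and adds a converse.

\begin{theorem}\label{stable}
Let $G$ be a connected multigraph, $k\ge1$ and $0<q\le1$.
\begin{enumerate}
\item[(i)] Suppose that $X\in\R^{m\times d}$ and a map $\Delta:\R^m\to\R^n$ satisfy $\|D\beta-\Delta(X\beta)\|_q^q\le C_0\,\sigma_k(D\beta)_q^q$ for all $\beta\in\R^d$. Then
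\[
m\ge\frac{\Psi_q(k)}{83+2\log(41+40C_0)} .
\]
\item[(ii)] There is a matrix $X$ with at most $C\Psi_q(5k)$ rows such that, whenever $\|y-X\beta^*\|_2\le\epsilon$, every minimizer $\hat\beta$ of \eqref{lq} obeys
\[
\|D\hat\beta-D\beta^*\|_q^q\le20\,\sigma_k(D\beta^*)_q^q+1500\,k^{1-q/2}\epsilon^q .
\]
\end{enumerate}
\end{theorem}

The matrix in (ii) is drawn from a distribution with $\E\|X\beta\|_2^2=\|D\beta\|_2^2$ for all $\beta$ with at most $5k$ jumps. This fixes the scale of the noise term.

\subsection{Benefits of Redundancy and of Nonconvexity}

\begin{corollary}\label{redund}
Let $G$ be connected and $8n/d\le k\le n$. Then
\[
m_q(G,k)\ge\frac1{1456}\cdot\frac{dk}n\Big(1+q\log\frac nk\Big).
\]
If the edge connectivity $w_1$ is at least $n/d$, then also $m_q(G,k)\le C\frac{dk}n(1+q\log\frac nk)$.
\end{corollary}

Table \ref{tab} lists some graphs with $w_1\ge n/d$.

\begin{table}[h]
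\centering
\caption{Sample complexity for $8n/d\le k\le n$, up to absolute constants}\label{tab}
\smallskip
\begin{tabular}{ll}
\hline
Graph & $m_q(G,k)$\\
\hline
Tree & $k\,(1+q\log(n/k))$\\
Grid $\{1,\dots,N\}^p$ with $N\ge2$, $p\ge1$ & $(k/p)\,(1+q\log(n/k))$\\
Complete graph & $(k/d)\,(1+q\log(n/k))$\\
\hline
\end{tabular}
\end{table}

\begin{remark}
Since $\Psi_q\ge q\Psi_1$, Theorem \ref{exact} gives $m_1(G,k)\le(91C/q)\,m_q(G,2k)$. Up to doubling the sparsity, nonconvexity therefore saves at most a factor $O(1/q)$ on any connected graph. The scale that determines the cost can also change with $q$. For a star with $k$ simple spokes and $d-k\ge1$ spokes of multiplicity $w$, where $w$ divides $k$, one has $\Psi_q(k)=\max\{k,\frac kw(1+q\log\frac{dw}k)\}$.
\end{remark}

\section{A Sampling Method Adapted to the Graph}

\subsection{Counting Analysis}

Both sides of Theorem \ref{exact} rest on the following inequality.

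\begin{theorem}\label{perc}
Let $H$ be a connected multigraph with Gomory--Hu weights $w_j(H)$. Delete each edge independently with probability $p\in(0,1]$, and let $c$ be the number of components that remain. Then for every $\zeta\ge1$,
\[
\E\,\zeta^{c-1}\le\prod_j\big(1+(\zeta-1)\,p^{\,w_j(H)/2}\big).
\]
\end{theorem}

The right side is the value of the left side for a tree whose $j$-th edge fails with probability $p^{w_j/2}$. The exponent $1/2$ cannot be increased. For a cycle of length $d+1$ and $\zeta=2$, the two sides are $\frac12((1+p)^{d+1}+(1-p)^{d+1})$ and $(1+p)^d$.

We apply the theorem to subsets of vertices. For $\emptyset\ne R\subseteq V$ and $1\le j<|R|$, let $w_j^R$ be the least $s$ such that $R$ meets more than $j$ of the $s$-classes of $G$.

\begin{lemma}\label{partition}
For $\emptyset\ne R\subseteq V$ and $\theta>0$ there is a random partition $\Pi$ of $R$ with the following properties.
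\begin{enumerate}
\item[(a)] Each $z\in\R^V$ is constant on all parts of $\Pi$ with probability at least $\ee^{-\theta\|Dz\|_0}$.
\item[(b)] $\E\,\zeta^{|\Pi|-1}\le\prod_{j<|R|}\big(1+(\zeta-1)\ee^{-\theta w_j^R/2}\big)$ for all $\zeta\ge1$.
\item[(c)] Let $s\ge w_1$, $\Psi=\Psi_q(s)$ and $b\ge2$. Suppose that $R$ meets every $s$-class, that $1+q\log(|R|-1)\le b\Psi$, and that $\theta=4b\Psi/(qs)$. Then $\E\,\ee^{(|\Pi|-1)/q}\le\ee^{2\Psi/q}$.
\end{enumerate}
\end{lemma}

For $A'\subseteq R$, put $f_R(A')=\min\{|\partial A|:A\cap R=A'\}$. By (a), $A'$ is a union of parts with probability at least $\ee^{-\theta f_R(A')}$. Hence
\begin{equation}\label{trace}
\sum_{A'\subseteq R}\ee^{-\theta f_R(A')}\le\E\,2^{|\Pi|}.
\end{equation}

\begin{corollary}\label{count}
Let $N(s)$ be the number of sets $A\subseteq V\setminus\{0\}$ with $|\partial A|\le s$. Then $\log N(s)\le10\,\Psi_1(s)$ for all $s>0$.
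\end{corollary}

\subsection{Recovery Analysis}

Fix $k\ge w_1$. A \emph{bundle} is the set of all edges between two given $k$-classes, provided this set is nonempty. The support of $D\beta$ is a union of bundles whenever $\beta$ has at most $k$ jumps. We first replace each bundle by a weighted sample whose size depends only on the number of classes. This step avoids an additive loss of $q\log k$. For weights $\omega$ and an edge set $T$, write $\omega(T)=\sum_{e\in T}\omega_e$.

\begin{lemma}\label{sample}
Let $\nu=\nu(k)\ge1$ and $M=(780\nu^2)^4$. There are weights $\omega_e\ge0$, vanishing outside the bundles, such that each bundle $B$ has $\omega(B)=|B|$ and at most $M$ edges of positive weight, and
\begin{equation}\label{sparsify}
\sum_B\big|\omega(B\cap\partial A)-|B\cap\partial A|\big|\le\frac{|\partial A|}{20}\qquad\text{for all }A\subseteq V .
\end{equation}
\end{lemma}

With these weights, the \emph{sampling matrix of order $k$} is defined as follows.
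\begin{enumerate}
\item Put $\Psi=\Psi_q(k)$, $L=6000^2$, $r=\lceil(120L+4)\Psi\rceil$ and $m=2r$. Thus $m\le C\Psi$.
\item Define $S$ by $(Sh)_e=\sqrt{\omega_e}\,(Dh)_e$.
\item Draw $\Gamma\in\R^{m\times n}$ with independent standard normal entries, and put $X=m^{-1/2}\,\Gamma S$.
\end{enumerate}

\begin{theorem}\label{key}
Let $k\ge w_1$. With probability at least $1-4\ee^{-4\Psi/q}>0.9$, the sampling matrix of order $k$ satisfies
\begin{equation}\label{nsp}
\sum_ea_e|(Dh)_e|^q\le\frac1{20}\|Dh\|_q^q+15\,k^{1-q/2}\|Xh\|_2^q
\end{equation}
for all $h\in\R^d$ and all $a\in\R^n$ with $0\le a_e\le\omega_e$ and $\sum_ea_e\le k$.
\end{theorem}

\section{Conclusion}

For the difference operator of a connected multigraph, the Gomory--Hu weights determine the best possible sample size for exact recovery by $\ell_q$-analysis minimization. They do so uniformly in $q$, up to absolute constants and an unavoidable factor two in the sparsity. The same function governs stable recovery in the analysis domain, up to a factor five in the sparsity. The proofs depend on level sets and cuts, so they do not cover higher-order differences or general frames.

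\begin{thebibliography}{99}
\bibitem{CX} J.-F. Cai and W. Xu. Guarantees of total variation minimization for signal recovery. arXiv:1301.6791, 2013.
\bibitem{CS} R. Chartrand and V. Staneva. Restricted isometry properties and nonconvex compressive sensing. \emph{Inverse Problems} 24:035020, 2008.
\bibitem{CoX} Y. Cong and C. Xu. Sharp bounds on the number of small cuts. arXiv:2609.10255, 2026.
\bibitem{FPRU} S. Foucart, A. Pajor, H. Rauhut and T. Ullrich. The Gelfand widths of $\ell_p$-balls for $0<p\le1$. \emph{J. Complexity} 26, 2010.
\bibitem{FH} W. S. Fung and N. J. A. Harvey. Graph sparsification by edge-connectivity and random spanning trees. arXiv:1005.0265, 2010.
\bibitem{GPV} R. Giryes, Y. Plan and R. Vershynin. On the effective measure of dimension in the analysis cosparse model. arXiv:1410.0989, 2014.
\bibitem{GH} R. E. Gomory and T. C. Hu. Multi-terminal network flows. \emph{J. SIAM} 9, 1961.
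\bibitem{HMT} N. Halko, P.-G. Martinsson and J. A. Tropp. Finding structure with randomness. \emph{SIAM Review} 53, 2011.
\bibitem{J} A. Jung, A. O. Hero III, A. Mara, S. Jahromi, A. Heimowitz and Y. C. Eldar. Semi-supervised learning in network-structured data via total variation minimization. arXiv:1901.09838, 2019.
\bibitem{K} D. R. Karger. A randomized fully polynomial time approximation scheme for the all-terminal network reliability problem. \emph{SIAM J. Comput.} 29, 1999.
\bibitem{KS} D. R. Karger and C. Stein. A new approach to the minimum cut problem. \emph{J. ACM} 43, 1996.
\bibitem{LL} J. Lin and S. Li. Restricted $q$-isometry properties adapted to frames for nonconvex $l_q$-analysis. arXiv:1602.06399, 2016.
\bibitem{LP} M. V. Lomonosov and V. P. Polesskii. Lower bound of network reliability. \emph{Problems Inform. Transmission} 8, 1972.
\bibitem{M} W. Mader. A reduction method for edge-connectivity in graphs. \emph{Ann. Discrete Math.} 3, 1978.
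\bibitem{NW} D. Needell and R. Ward. Near-optimal compressed sensing guarantees for total variation minimization. arXiv:1210.3098, 2012.
\bibitem{SV} H. Saran and V. V. Vazirani. Finding $k$ cuts within twice the optimal. \emph{SIAM J. Comput.} 24, 1995.
\bibitem{XF} S. Xu and Z. Fan. Iterative alpha expansion for estimating gradient-sparse signals from linear measurements. arXiv:1905.06097, 2019.
\bibitem{ZQZ} S. Zhang, H. Qian and Z. Zhang. A nonconvex approach for structured sparse learning. arXiv:1503.02164, 2015.
\end{thebibliography}

\appendix
\section*{Appendix}

Sections A--D deduce the main results from those of Section 4. Sections E--H prove the latter and use nothing from Sections A--D.

\section{The Proof of Theorem \ref{exact}}

Given $X\in\R^{m\times d}$, define $\rho(y)=\min\{\|Dz\|_q^q:z\in\R^d,\ Xz=y\}$ on the range of $X$. This function is symmetric and subadditive, and $\rho(cy)=|c|^q\rho(y)$. Its ball of radius $s$ has volume proportional to $s^{\operatorname{rank}(X)/q}$. Suppose that $J$ points have $\rho\le s$ and pairwise $\rho$-distances at least $\delta>0$. The open balls of radius $\delta/2$ around them are disjoint and lie in the ball of radius $s+\delta/2$. As in \cite{FPRU}, we get
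\begin{equation}\label{vol}
J\le(1+2s/\delta)^{m/q}.
\end{equation}

\begin{lemma}\label{lower}
Let $s>0$ and $\gamma\ge1$. Suppose that $\|D(\beta-\beta')\|_q^q\le\gamma\,\rho(X\beta-X\beta')$ whenever $\beta,\beta'\in\R^d$ have at most $s$ jumps each. Then $\Psi_q(s)\le\big(83+2\log(1+40\gamma)\big)m$.
\end{lemma}

\begin{proof}
Let $(t,j)$ be $s$-admissible. By (F1), the span of $\one_{A_1},\dots,\one_{A_t}$ has dimension $t$, and its elements have at most $s$ jumps. The hypothesis with $\beta'=0$ makes $X$ injective on this span, so $t\le m$. The symmetric differences of $t$ of the sets $A_1,\dots,A_j$ show that $N(s)\ge\binom jt\ge(j/t)^t$. Therefore
\begin{equation}\label{l1}
\Psi_1(s)\le m+\log N(s),\qquad\Psi_q(s)\le m+q\Psi_1(s).
\end{equation}

Next we show that
\begin{equation}\label{l2}
\Psi_1(s/20)\le\Psi_1(s)/20+4m .
\end{equation}
Let $(t,j)$ be $(s/20)$-admissible, so that again $t\le m$. If $20t\le j$, then $(20t,j)$ is $s$-admissible, which gives $t(1+\log(j/t))\le\Psi_1(s)/20+t\log20$. Otherwise $t(1+\log(j/t))\le t(1+\log20)\le4t$. This proves \eqref{l2}.

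Among the sets counted by $N(s)$, take a maximal family whose distinct members satisfy $|\partial(A\triangle A')|>s/20$. Let $J$ be its size. By maximality, every set counted by $N(s)$ is the symmetric difference of a member and a set counted by $N(s/20)$. Hence $N(s)\le J\,N(s/20)$.

On each edge of $\partial(A\triangle A')$, the entry of $D(\one_A-\one_{A'})$ is an odd integer. So the points $X\one_A$, with $A$ in the family, have pairwise distances at least $s/(20\gamma)$. They also have $\rho\le s$, and \eqref{vol} gives $J\le(1+40\gamma)^{m/q}$. Combining this with \eqref{l1}, Corollary \ref{count} and \eqref{l2},
\[
\Psi_1(s)\le m+\frac mq\log(1+40\gamma)+10\Psi_1(s/20)\le41m+\frac mq\log(1+40\gamma)+\frac12\Psi_1(s).
\]
Thus $q\Psi_1(s)\le82m+2m\log(1+40\gamma)$, and the second inequality in \eqref{l1} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{exact}]
Suppose that $X$ recovers every signal with at most $k$ jumps. If $\beta$ and $\beta'$ have at most $k/2$ jumps each, then $\beta-\beta'$ is recovered, so $\rho(X\beta-X\beta')=\|D(\beta-\beta')\|_q^q$. Lemma \ref{lower} with $s=k/2$ and $\gamma=1$ gives the lower bound, since $83+2\log41<91$.

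For the upper bound, if $k<w_1$ then only $\beta=0$ has at most $k$ jumps, and no sample is needed. Otherwise take a sampling matrix of order $k$ that satisfies \eqref{nsp}. Let $\beta$ have at most $k$ jumps, and let $T$ be the support of $D\beta$. Since $T$ is a union of bundles, $\omega(T)=|T|\le k$, and \eqref{sparsify} gives
\[
|T\cap\partial A|\le\omega(T\cap\partial A)+|\partial A|/20\qquad\text{for all }A.
\]
Let $h\ne0$ satisfy $Xh=0$. Multiply the last inequality by the coefficients $c_A$ of (F3) and sum over $A$. Then apply \eqref{nsp} with $a=\omega\one_T$. This yields
\[
\|D_Th\|_q^q\le\sum_{e\in T}\omega_e|(Dh)_e|^q+\frac1{20}\|Dh\|_q^q\le\frac1{10}\|Dh\|_q^q .
\]
Hence $\|D(\beta+h)\|_q^q\ge\|D\beta\|_q^q+\|Dh\|_q^q-2\|D_Th\|_q^q>\|D\beta\|_q^q$.
\end{proof}

\section{The Proof of Theorem \ref{window}}

In both graphs $\lambda(u,v)=w$ for all $u\ne v$. This gives the weights and the values of $\Psi_q$.

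On $G_1$ we have $\|D\beta\|_q^q=w\|\beta\|_q^q$, and a signal with at most $k$ jumps has at most one nonzero entry. Let $X\in\R^{2\times d}$ have pairwise nonparallel unit columns. If $\beta$ has at most one nonzero entry and $Xz=X\beta$, then
\[
\|\beta\|_q=\|Xz\|_2\le\|z\|_1\le\|z\|_q .
\]
The first inequality is strict unless $z$ has at most one nonzero entry, and in that case $z=\beta$.

On $G_2$, number the vertices in cyclic order and put $\beta^{(i)}=\one_{\{1,\dots,i\}}$ for $1\le i\le d$. Each of these signals, and each difference of two of them, has exactly $w$ jumps, all of size $1$. If $X$ recovers them all, the $d$ points $X\beta^{(i)}$ have $\rho=w$ and pairwise distances $w$. By \eqref{vol}, $d\le3^{m/q}$.\qed

\section{The Proof of Theorem \ref{stable}}

(i) Let $\beta,\beta'$ have at most $k$ jumps each, and let $Xz=X(\beta-\beta')$. Then $\Delta(X(\beta'+z))=\Delta(X\beta)=D\beta$. Therefore
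\[
\|D(\beta'+z)-D\beta\|_q^q\le C_0\,\sigma_k(D\beta'+Dz)_q^q\le C_0\|Dz\|_q^q ,
\]
and so $\|D(\beta-\beta')\|_q^q\le(C_0+1)\|Dz\|_q^q$. Apply Lemma \ref{lower} with $s=k$ and $\gamma=C_0+1$.

(ii) Suppose first that $5k\ge w_1$, and take a sampling matrix of order $5k$ that satisfies the conclusion of Theorem \ref{key}. Classes and bundles now refer to order $5k$. Let $h\in\R^d$, and let $T$ be any set of at most $k$ edges. By \eqref{osc}, two vertices in the same class satisfy $|h_u-h_v|^q\le\|Dh\|_q^q/(5k)$. This bounds the edges of $T$ that lie inside a class. Two edges of a bundle $B$ join the same two classes, so for $e\in B$,
\[
|(Dh)_e|^q\le\sum_{e'\in B}\frac{\omega_{e'}}{|B|}|(Dh)_{e'}|^q+\frac2{5k}\|Dh\|_q^q .
\]
Sum over $e\in T$. Apply Theorem \ref{key} with $a_{e'}=\omega_{e'}|T\cap B|/|B|$ for $e'\in B$, and $a=0$ outside the bundles. We obtain
\begin{equation}\label{rnsp}
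\|D_Th\|_q^q\le\frac9{20}\|Dh\|_q^q+15(5k)^{1-q/2}\|Xh\|_2^q .
\end{equation}
If $5k<w_1$, there is only one class, and \eqref{osc} gives \eqref{rnsp} for the matrix with no rows.

Now let $h=\hat\beta-\beta^*$, and let $T$ index the $\min(k,n)$ entries of $D\beta^*$ of largest magnitude. Both signals are feasible, so $\|Xh\|_2\le2\epsilon$. From $\|D\hat\beta\|_q^q\le\|D\beta^*\|_q^q$ and subadditivity,
\[
\|Dh\|_q^q\le2\|D_Th\|_q^q+2\sigma_k(D\beta^*)_q^q .
\]
Inserting \eqref{rnsp} gives $\|Dh\|_q^q\le20\,\sigma_k(D\beta^*)_q^q+300(5k)^{1-q/2}(2\epsilon)^q$. Since $2<\sqrt5$, the last term is at most $1500\,k^{1-q/2}\epsilon^q$.\qed

\section{The Proof of Corollary \ref{redund}}

By (F2) with $s=n$, we have $\sum_jw_j\le2n$. Put $j=\lfloor d/2\rfloor+1$. At least $d/2$ of the weights are at least $w_j$, so $w_j\le4n/d$. Put $t=\lfloor dk/(8n)\rfloor$. Then $t\ge1$, $t\ge dk/(16n)$ and $j/t\ge n/k\ge1$. So $(t,j)$ is $(k/2)$-admissible, and Theorem \ref{exact} gives the lower bound because $16\cdot91=1456$.

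If $w_1\ge n/d$, every $k$-admissible pair has $t\le dk/n\le d$. The function $t\mapsto t(1+q\log(d/t))$ is nondecreasing on $(0,d]$. Hence $\Psi_q(k)\le\frac{dk}n(1+q\log\frac nk)$.\qed

\section{The Proof of Theorem \ref{perc}}

Write $p=\ee^{-x}$ with $x\ge0$, and denote the left and right sides by $Z_H(x)$ and $P_H(x)$. We use induction on the number of vertices. For one vertex both sides equal $1$. In general $Z_H(0)=P_H(0)$.

Let $H$ have $n_H$ edges, and let $H/e$ be $H$ with $e$ contracted and loops removed. The function $Z_H$ is affine in the deletion probability of each edge, and conditioning on keeping $e$ turns it into $Z_{H/e}$. Differentiating edge by edge gives
\begin{equation}\label{ode}
Z_H'=\sum_e(Z_{H/e}-Z_H).
\end{equation}
We claim that
\begin{equation}\label{super}
P_H'\ge\sum_e(P_{H/e}-P_H).
\end{equation}
Together with the induction hypothesis, these give $(P_H-Z_H)'\ge-n_H(P_H-Z_H)$. Then $\ee^{n_Hx}(P_H-Z_H)$ is nondecreasing, and the theorem follows.

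To prove \eqref{super}, fix $x$ and put
\[
\phi(w)=\log\big(1+(\zeta-1)\ee^{-xw/2}\big),\qquad\psi(w)=1-\ee^{-\phi(w)} .
\]
Both functions are nonnegative and nonincreasing. All weights and connectivities below lie in $\{1,\dots,n_H\}$, and on this set $\phi$ and $\psi$ are nonnegative combinations of the indicators $\one[w\le s]$.

The cuts of $H/e$ are the cuts of $H$ that do not separate the ends of $e$. So the $s$-classes of $H/e$ coarsen those of $H$ and put the ends of $e$ together. Thus
\[
\nu_{H/e}(s)\le\nu_H(s)-\one[\lambda(e)\le s]\qquad\text{for every }s,
\]
where $\lambda$ is computed in $H$. Taking the combination that represents $\phi$ gives $\log P_{H/e}\le\log P_H-\phi(\lambda(e))$. Equivalently, $P_{H/e}-P_H\le-P_H\,\psi(\lambda(e))$. Taking the combination that represents $\psi$ in (F2) gives $\sum_e\psi(\lambda(e))\ge\frac12\sum_jw_j\psi(w_j)$, with $w_j=w_j(H)$. Finally, $\partial\phi(w)/\partial x=-\frac w2\psi(w)$. Hence
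\[
\sum_e(P_{H/e}-P_H)\le-P_H\sum_j\frac{w_j}2\psi(w_j)=P_H' .
\]
This is \eqref{super}.\qed

\section{The Proof of Lemma \ref{partition} and Corollary \ref{count}}

We use Mader's theorem \cite{M}, in the form stated in \cite[Theorem 3.4]{FH}. Let $v$ be a vertex of a connected multigraph that has positive degree different from $3$ and meets no bridge. Then some two edges $uv$, $vu'$ can be replaced by one edge $uu'$ without changing $\lambda$ between any two vertices other than $v$. Loops created in this way are discarded.

\begin{proof}[Proof of Lemma \ref{partition}]
The case $|R|=1$ is trivial. Otherwise, double every edge of $G$. All degrees are then even, so there is no bridge, and the replacement above keeps all degrees even. Apply it at each vertex outside $R$ until that vertex is isolated, and delete the vertex. We obtain a connected multigraph $H$ on $R$ with $\lambda_H=2\lambda_G$ on pairs from $R$. Hence $w_j(H)=2w_j^R$. A replacement never increases the number of jumps of a signal, so each $z\in\R^V$ has at most $2\|Dz\|_0$ jumps in $H$.

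Delete each edge of $H$ independently with probability $\ee^{-\theta/2}$, and let $\Pi$ be the partition into components. All jumps of $z$ are deleted with probability at least $\ee^{-\theta\|Dz\|_0}$, which proves (a). Theorem \ref{perc} gives (b).

For (c), recall that $\Psi\ge1$. We claim that
\begin{equation}\label{growth}
w_j^R\ge\frac s{b\Psi}\Big(1+q\log\frac j\Psi\Big)\qquad\text{for }\Psi<j<|R| .
\end{equation}
If $j>\nu(s)$, then $w_j^R>s$, and \eqref{growth} follows from the assumption on $|R|$. If $j\le\nu(s)$, then $w_j^R=w_j\le s$, because $R$ meets every $s'$-class for all $s'\le s$. Put $t=\lfloor s/w_j\rfloor\ge s/(2w_j)$. We have $t<j$, since otherwise $(j,j)$ would be $s$-admissible and $\Psi\ge j$. So $(t,j)$ is $s$-admissible and $t\le\Psi$. Therefore
\[
\Psi\ge t\Big(1+q\log\frac jt\Big)\ge\frac s{2w_j}\Big(1+q\log\frac j\Psi\Big),
\]
which proves \eqref{growth}.

Apply (b) with $\zeta=\ee^{1/q}$. The factors with $j\le\Psi$ contribute at most $\ee^{\Psi/q}$ in total. For $j>\Psi$, \eqref{growth} gives $\theta w_j^R/2\ge2/q+2\log(j/\Psi)$, so the $j$-th factor is at most $1+\ee^{-1}(\Psi/j)^2$. Since $\sum_{j>\Psi}(\Psi/j)^2\le1+\Psi\le2\Psi$, these factors contribute at most $\ee^{\Psi}\le\ee^{\Psi/q}$.
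\end{proof}

\begin{proof}[Proof of Corollary \ref{count}]
If $s<w_1$, then $N(s)=1$. Otherwise let $R$ consist of one vertex from each $s$-class, with $0\in R$. By \eqref{lognu}, Lemma \ref{partition}(c) applies with $q=1$, $b=2$ and $\theta=8\Psi_1(s)/s$. The sets counted by $N(s)$ and their complements are unions of $s$-classes, so they have $2N(s)$ distinct traces on $R$. Now \eqref{trace} gives $2N(s)\,\ee^{-8\Psi_1(s)}\le\E\,2^{|\Pi|}\le2\,\ee^{2\Psi_1(s)}$.
\end{proof}

\section{The Proof of Lemma \ref{sample}}

There are at most $\binom{\nu+1}2\le\nu^2$ bundles. So it suffices to achieve error $|\partial A|/(20\nu^2)$ for a single bundle $B$, say between the classes $U$ and $U'$. Some cut of size at most $k$ separates $U$ from $U'$, so $|B|\le k$.

Draw $e_1,\dots,e_M$ independently and uniformly from $B$, and put $\omega_e=\frac{|B|}M\#\{l:e_l=e\}$. If $|\partial A|\le k$, then $\partial A$ contains all or none of $B$, and the error is zero. For $i\ge1$, let $\mathcal A_i=\{A:2^{i-1}k<|\partial A|\le2^ik\}$.

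Let $R$ be any nonempty set of at most $M$ vertices in one class. Then all $w_j^R>k$. With $\theta=(2\log M)/k$, Lemma \ref{partition}(b) bounds the right side of \eqref{trace} by $2(1+1/M)^M\le2\ee$. Hence the sets in $\mathcal A_i$ have at most $2\ee M^{2^{i+1}}$ traces on $R$. Apply this to the sampled endpoints in $U$ and to those in $U'$. For every sample, the number $J_i$ of distinct vectors $(\one[e_l\in\partial A])_{l\le M}$ with $A\in\mathcal A_i$ satisfies
\[
2J_i\le8\ee^2M^{2^{i+2}}\le M^{2^{i+3}} .
\]

Let $\xi_1,\dots,\xi_M$ be independent random signs. The expected maximum of $|\sum_l\xi_lx_l|$ over $J$ vectors $x\in\{0,1\}^M$ is at most $\sqrt{2M\log(2J)}$. The symmetrization inequality therefore gives, for each nonempty $\mathcal A_i$,
\[
\E\max_{A\in\mathcal A_i}\big|\omega(B\cap\partial A)-|B\cap\partial A|\big|
\le\frac{2|B|}M\,\E\max_{A\in\mathcal A_i}\Big|\sum_l\xi_l\one[e_l\in\partial A]\Big|
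\le8k\,2^{i/2}\sqrt{\frac{\log M}M}.
\]
Divide by $2^{i-1}k$ and sum over $i$. Since $16\sum_{i\ge1}2^{-i/2}<39$ and $\log M\le\sqrt M$,
\[
\E\max_{A:\,\partial A\ne\emptyset}\frac{\big|\omega(B\cap\partial A)-|B\cap\partial A|\big|}{|\partial A|}\le39M^{-1/4}=\frac1{20\nu^2}.
\]
Some sample does at least as well as the expectation.\qed

\section{The Proof of Theorem \ref{key}}

We regard $S$ and $X$ as maps on $\R^V$ that vanish on constants. Put $K=Lk$ and $\eta=\frac12\ee^{-1-1/q}$.

\begin{lemma}\label{gauss}
With probability at least $1-4\ee^{-4\Psi/q}$, both of the following hold:
\begin{align}
\|Xz\|_2&\ge\eta\|Sz\|_2&&\text{for all $z\in\R^V$ with at most $K$ jumps,}\label{low}\\
\|X\one_A\|_2&\le\sqrt{8K/q}\,\big(1+|\partial A|/K\big)&&\text{for all }A\subseteq V.\label{up}
\end{align}
\end{lemma}

\begin{proof}
Let $R$ be the set of endpoints of the edges of positive weight. Then $Sz$ depends only on the values of $z$ on $R$. Since $G$ is connected and has at least two $k$-classes, $R$ meets every $k$-class. Also $|R|\le2\nu^2M=2\cdot780^4\nu^{10}$, so \eqref{lognu} gives $1+q\log|R|\le30\Psi$. Let $\Pi$ be the partition of Lemma \ref{partition}, independent of $\Gamma$, for $b=30$ and $\theta=120\Psi/(qk)$. Then
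\begin{equation}\label{moment}
\E\,\ee^{(|\Pi|-1)/q}\le\ee^{2\Psi/q},\qquad r/q\ge\theta K+4\Psi/q .
\end{equation}

\emph{The lower estimate.} We use the bound of Chen and Dongarra, as given in \cite[Proposition A.3]{HMT}. For $m\ge r\ge2$, the least singular value of an $m\times r$ standard Gaussian matrix is at most $\eta\sqrt m$ with probability at most $(\ee\eta m/(m-r+1))^{m-r+1}$. For $m=2r$ and our $\eta$, this is at most $\ee^{-r/q}$.

For a partition $\pi$ of $R$, let $W_\pi=\{Sz:z\text{ is constant on the parts of }\pi\}$. This subspace has dimension at most $|\pi|-1$. Call $\pi$ \emph{bad} if $|\pi|-1\le r$ and $\|\Gamma x\|_2<\eta\sqrt m\|x\|_2$ for some $x\in W_\pi$. By rotation invariance, each fixed $\pi$ is bad with probability at most $\ee^{-r/q}$.

Fix a matrix $\Gamma$ for which \eqref{low} fails at some $z$. With probability at least $\ee^{-\theta K}$, this $z$ is constant on the parts of $\Pi$. By Markov's inequality and \eqref{moment},
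\[
\PP(|\Pi|-1>r)\le\ee^{(2\Psi-r)/q}\le\tfrac12\ee^{-\theta K}.
\]
So for this $\Gamma$, the partition $\Pi$ is bad with probability at least $\frac12\ee^{-\theta K}$. By Fubini's theorem, \eqref{low} fails with probability at most $2\ee^{\theta K-r/q}\le2\ee^{-4\Psi/q}$.

\emph{The upper estimate.} For a fixed vector $x$, Gaussian concentration gives
\[
\PP\big(\|\Gamma x\|_2>(\sqrt m+\sqrt{2t})\|x\|_2\big)\le\ee^{-t}.
\]
Apply this once for each trace $A'=A\cap R$, with $x=S\one_A$ and $t=\theta f_R(A')+6\Psi/q$. By \eqref{trace} and \eqref{moment}, the failure probabilities sum to at most $2\ee^{-4\Psi/q}$.

Suppose that no failure occurs, and put $\alpha=|\partial A|/K$. By \eqref{sparsify}, $\|S\one_A\|_2^2=\omega(\partial A)\le2K\alpha$. Since $\theta K\le r/q$ and $6\Psi\le r$, we have $2t/m\le(\alpha+1)/q$. Hence
\[
\|X\one_A\|_2\le\sqrt{2K\alpha}\,\Big(1+\sqrt{(1+\alpha)/q}\Big)\le\sqrt{8K/q}\,(1+\alpha).\qedhere
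\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{key}]
Assume \eqref{low} and \eqref{up}. Let $h\ne0$, and define $\tau>0$ by $\tau^q=3\|Dh\|_q^q/K$. We round $h$ to a randomly shifted grid. For $\xi$ uniform on $[0,1)$, put
\[
z_v=\tau\lfloor h_v/\tau+\xi\rfloor,\qquad g=h-z .
\]
The values of $g$ lie in an interval of length $\tau$.

Consider an edge with $|(Dh)_e|=x\tau$, and let $\{x\}$ be the fractional part of $x$. Then
\[
\PP\big((Dz)_e\ne0\big)=\min(1,x),\qquad\E|(Dg)_e|=2\tau\{x\}(1-\{x\})\le2\tau\min(1,x).
\]
Since $\min(1,x)\le x^q$, summing over the edges gives $\E(\|Dz\|_0+\|Dg\|_1/\tau)\le K$. Fix $\xi$ such that $\|Dz\|_0\le K$ and $\|Dg\|_1\le K\tau$.

Up to a constant, $g$ equals $\int_{\min g}^{\max g}\one_{\{g>t\}}\,dt$, and $\int|\partial\{g>t\}|\,dt=\|Dg\|_1$. So \eqref{up} gives
\[
\|Xg\|_2\le\sqrt{8K/q}\,\big(\tau+\|Dg\|_1/K\big)\le\tau\sqrt{32K/q}.
\]
For $0<q\le1$ we have $\eta^{-q}\le2\ee^2<15$ and $(32/q)^{q/2}\le\sqrt{32}<6$. Applying \eqref{low} to $z=h-g$ now yields
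\[
\|Sz\|_2^q\le15\|Xh\|_2^q+90K^{q/2}\tau^q .
\]

Finally, let $0\le a_e\le\omega_e$ and $\sum_ea_e\le k$. Using $|(Dg)_e|\le\tau$ and then H\"older's inequality,
\begin{align*}
\sum_ea_e|(Dh)_e|^q&\le k\tau^q+\sum_ea_e|(Dz)_e|^q\le k\tau^q+k^{1-q/2}\|Sz\|_2^q\\
&\le\big(3L^{-1}+270L^{q/2-1}\big)\|Dh\|_q^q+15k^{1-q/2}\|Xh\|_2^q .
\end{align*}
The coefficient of $\|Dh\|_q^q$ is at most $273/\sqrt L=273/6000<1/20$.
\end{proof}

\end{document}
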